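# Consecutive differences of Lanczos approximations and the detection of spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the difference of two consecutive Lanczos approximations to $x^TP_\mu x$, where $P_\mu$ is a spectral projector, reveals about their error. This difference is used as a heuristic error estimate in the gap finder of Benzi, Rinelli and Simunec. It is constant on each interval between adjacent Ritz values of the two steps. We prove that it always controls the error there, but in general only through a fractional power, and we find the optimal exponent for every position of the interval and of $\mu$. If $\mu$ lies at relative distance $\eta$ from the nearer end of the interval, the best exponent valid for all positions is $\sqrt\eta$. Once the gap around $\mu$ has been resolved, the exponent is one. For a Gaussian starting vector in dimension $n$, we deduce that $n^{1-1/\sqrt\eta+o(1)}$ is the threshold tolerance for excluding eigenvalues at relative distance at least $\eta$ from the ends. With a tolerance independent of $n$, intervals containing polynomially many eigenvalues can be accepted as gaps with probability tending to one.

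**Keywords.** spectral gap, spectral projector, Lanczos algorithm, error estimate, Gauss quadrature

## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, and let $P_\mu$ be the orthogonal projector associated with its eigenvalues below $\mu$. After $m$ steps from a vector $x$, the Lanczos algorithm yields an approximation $q_m(\mu)$ to $q(\mu)=x^TP_\mu x$ for all $\mu$ at once. We study the following question: if $|q_{m+1}(\mu)-q_m(\mu)|$ is small, what follows about the error, and about the eigenvalues of $A$ near $\mu$?

The question comes from the method of Benzi, Rinelli and Simunec [1] for locating spectral gaps, a task that arises in electronic structure computations and in spectral clustering. They take a single Gaussian vector $x$ and look for intervals on which $q$ is almost constant, which requires control of the Lanczos error. They derive a rigorous a posteriori bound, but find that the consecutive difference is cheaper and much closer to the true error, and they make it their default. They attribute its accuracy to oscillations in the convergence, and they point out that it carries no guarantee.

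Differences of iterates are established error estimates for the conjugate gradient method [11] and for quadratic forms with smooth functions [2]. When convergence is monotone they are lower bounds for the error. For the step function, rigorous upper bounds have been obtained from contour integrals [1, 3] and from moment inequalities [4]. To our knowledge, no upper bound in terms of the consecutive difference at $\mu$ was known.

We show that there is such a bound for every matrix and starting vector. Suppose that $\|x\|_2=1$ and that $\mu$ lies in an interval $I$ between adjacent Ritz values of steps $m$ and $m+1$, at distance $\eta|I|$ from the nearer endpoint. If $\Delta=|q_{m+1}(\mu)-q_m(\mu)|<1/e$, then

$$
|q(\mu)-q_{m+1}(\mu)|\le \frac{3\beta}{\eta|I|}\Big(e\Delta\log\frac1\Delta\Big)^{\sqrt\eta},
$$

where $\beta$ is the last subdiagonal coefficient computed. Theorem 3.6 gives a finer exponent that depends on the position of $I$ in the spectral interval, and Theorem 3.8 shows that this exponent is optimal in every configuration. The loss is caused by eigenvalues in $I$ that the iteration has not yet found. When there are none, the exponent is one (Proposition 3.4). These results determine the tolerance needed for gap detection. For example, certifying the middle half of $I$ with a Gaussian vector requires an absolute tolerance of about $1/n$.

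Section 2 fixes the notation and recalls the test used in [1]. Section 3 contains the error bounds and the proof of their optimality. In Section 4 we apply them to gap detection and compare them with earlier work. Section 5 concludes the paper.

## 2. Overview of the estimate

We work in exact arithmetic. Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $A$, and let $[a,b]$ be any interval containing its spectrum. For $x\neq0$, define the probability measure

$$
\nu=\frac1{\|x\|_2^2}\sum_{i=1}^n (u_i^Tx)^2\,\delta_{\lambda_i}.
$$

If $\mu$ is not an eigenvalue and $h_\mu$ is the indicator function of $(-\infty,\mu)$, then $q(\mu)=\|x\|_2^2\int h_\mu\,d\nu$.

### 2.1. Lanczos approximation and Gauss quadrature

Fix $m\ge1$ and assume that $\nu$ has at least $m+2$ support points, so that $m+1$ Lanczos steps run without breakdown. Let $T_k$ be the tridiagonal matrix obtained after $k$ steps, and let $\nu_k$ be its spectral measure with respect to $e_1$. Then

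$$
q_k(\mu)=\|x\|_2^2\,e_1^Th_\mu(T_k)e_1=\|x\|_2^2\int h_\mu\,d\nu_k .
$$

We use the following standard facts [6]. The measure $\nu_k$ is the $k$-point Gauss rule for $\nu$, and it is exact for polynomials of degree at most $2k-1$. Its nodes, the Ritz values, are the zeros of the orthonormal polynomial $p_k$ of $\nu$. The zeros of $p_m$ and $p_{m+1}$ lie in $(a,b)$ and strictly interlace.

Let $\gamma_k>0$ be the leading coefficient of $p_k$. The subdiagonal coefficient computed in step $m+1$ is

$$
\beta=\frac{\gamma_m}{\gamma_{m+1}}=\int t\,p_m(t)p_{m+1}(t)\,d\nu(t)\le\frac{b-a}2 .
$$

### 2.2. Cells and anchors

Let $Y$ be the set of the $2m+1$ zeros of $p_mp_{m+1}$. A *cell* is an open interval $I=(y_-,y_+)$ between two adjacent points of $Y$. Outside the convex hull of $Y$ the two approximations coincide trivially, so we only consider points $\mu$ in cells. For $\mu\in I$ we write

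$$
\Delta=\frac{|q_{m+1}(\mu)-q_m(\mu)|}{\|x\|_2^2},\qquad
\operatorname{err}(\mu)=\frac{|q(\mu)-q_{m+1}(\mu)|}{\|x\|_2^2},\qquad
r(\mu)=\min\{\mu-y_-,\,y_+-\mu\}.
$$

Whenever $\operatorname{err}(\mu)$ appears, $\mu$ is assumed not to be an eigenvalue. The normalized error of $q_m(\mu)$ is at most $\operatorname{err}(\mu)+\Delta$.

The number $\Delta$ depends only on the cell. So does its *anchor*

$$
c=\frac{E_{m+1}(\mu)-E_m(\mu)}{q_{m+1}(\mu)-q_m(\mu)},\qquad E_k(\mu)=\|x\|_2^2\,e_1^TT_kh_\mu(T_k)e_1 .
$$

Lemma 3.1 shows that the denominator is nonzero. In the language of electronic structure, $c$ is an increment of the band energy divided by an increment of the particle number.

### 2.3. The gap test

The default test in [1, Sections 4 and 5] takes a failure probability $\delta\in(0,1)$, a relative gap width $\theta\in(0,1)$ and a grid of values of $\mu$. It draws a standard Gaussian vector $x$ and sets

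$$
\varepsilon=\frac{\delta^2}{e},\qquad m=\frac{\log(\|x\|_2^2/\varepsilon)}{\log\frac{1+\theta}{1-\theta}}+O_\theta(1). \tag{2.1}
$$

With $k$ ranging over $\{m-2,m-1,m\}$ and $\mu'$ over the grid, it forms

$$
\begin{aligned}
q^{\rm U}(\mu)&=\max_k\,\min_{\mu'\ge\mu}\big(q_k(\mu')+2|q_{k+1}(\mu')-q_k(\mu')|\big),\\
q^{\rm L}(\mu)&=\min_k\,\max_{\mu'\le\mu}\big(q_k(\mu')-2|q_{k+1}(\mu')-q_k(\mu')|\big).
\end{aligned}
$$

An interval $[\mu_1,\mu_2]$ is accepted as a gap if

$$
|q^{\rm U}(\mu_2)-q^{\rm L}(\mu_1)|\le\varepsilon\qquad\text{and}\qquad q^{\rm L}(\mu_2)<q^{\rm U}(\mu_1). \tag{2.2}
$$

## 3. Error analysis

We first express both the difference and the error in terms of one log-concave function. We then derive bounds with and without information on the eigenvalues in the cell, and show that the general bound has the best possible exponent.

### 3.1. General properties

Fix a cell $I=(y_-,y_+)$. The measure $\nu_{m+1}-\nu_m$ annihilates polynomials of degree less than $2m$. Its Cauchy transform is therefore $O(z^{-2m-1})$ at infinity, and hence is a constant multiple of $1/(p_mp_{m+1})$. Since $\int p_m^2\,d(\nu_{m+1}-\nu_m)=1$, its moment of order $2m$ is $\gamma_m^{-2}$, and the constant is $1/\beta$. Thus

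$$
f(z):=\int\frac{d\sigma(y)}{z-y}=\pm\frac1{\beta\,p_m(z)p_{m+1}(z)},\qquad \sigma:=\pm(\nu_{m+1}-\nu_m), \tag{3.1}
$$

where we choose the sign so that $f>0$ on $I$.

Write $f=f_L+f_R$, where $f_L$ collects the nodes $y\le y_-$ and $f_R$ the nodes $y\ge y_+$. Define

$$
\Phi(s)=\begin{cases}\displaystyle\int_{y\le y_-}e^{sy}\,d\sigma(y),& s\ge0,\\[3mm] \displaystyle-\int_{y\ge y_+}e^{sy}\,d\sigma(y),& s<0.\end{cases}
$$

Termwise integration gives

$$
f_L(z)=\int_0^\infty e^{-zs}\Phi(s)\,ds\quad(\operatorname{Re}z>y_-),\qquad
f_R(z)=\int_{-\infty}^0e^{-zs}\Phi(s)\,ds\quad(\operatorname{Re}z<y_+). \tag{3.2}
$$

So the two-sided Laplace transform of $\Phi$ is the reciprocal of a polynomial with real zeros. This makes $\Phi$, up to an exponential factor, a Pólya frequency function in the sense of Schoenberg [10]. We need the following consequences.

**Lemma 3.1.** The function $\Phi$ is positive, continuously differentiable and log-concave. Moreover, $\Delta>0$, $c\in[y_-,y_+]$, and

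$$
\Phi(s)\le\Delta e^{cs}\ \ (s\in\mathbb R),\qquad \Phi(s)\le e^{y_-s}\ \ (s\ge0),\qquad \Phi(s)\le e^{y_+s}\ \ (s\le0). \tag{3.3}
$$

*Proof.* The measure $\sigma$ annihilates $1$ and $y$, so $\Phi$ and $\Phi'$ are continuous at $0$. For $t\in I$ and real $\tau$, (3.1) gives

$$
\frac{f(t+i\tau)}{f(t)}=\prod_{y\in Y}\Big(1+\frac{i\tau}{t-y}\Big)^{-1}=\mathbb E\,e^{-i\tau X},\qquad X=\sum_{y\in Y}\frac{X_y}{t-y},
$$

where the $X_y$ are independent exponential random variables with mean one. By (3.2) and uniqueness of the Fourier transform, $e^{-ts}\Phi(s)/f(t)$ is the density of $X$. This density is positive everywhere because the coefficients $1/(t-y)$ take both signs. It is log-concave because convolutions of log-concave densities are log-concave [9].

It follows that $\Delta=\Phi(0)>0$ and $c=\Phi'(0)/\Phi(0)$. The concave function $\log\Phi$ has limiting slope $y_+$ at $-\infty$ and $y_-$ at $+\infty$, so $c\in[y_-,y_+]$. Its tangent at $0$ gives the first inequality in (3.3). For $s\ge0$, $\Phi(s)$ is a difference of two numbers in $[0,e^{y_-s}]$, which gives the second. The third is analogous. ∎

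For $\mu\in I$ that is not an eigenvalue, let $\lambda_-<\mu<\lambda_+$ be the nearest eigenvalues of $A$ on either side.

**Lemma 3.2.** We have

$$
\operatorname{err}(\mu)\le\frac\beta2\big(f_R(\lambda_-)+f_L(\lambda_+)\big)\le\frac\beta2f(\mu)=\frac1{2|p_m(\mu)p_{m+1}(\mu)|}. \tag{3.4}
$$

*Proof.* Let $W=1/f=\pm\beta p_mp_{m+1}$. Then $H=Wf_L$ is a polynomial of degree at most $2m$, and $1-H=Wf_R$. Hence $H=h_\mu$ on $Y$, and

$$
\int h_\mu\,d\nu_{m+1}=\int H\,d\nu_{m+1}=\int H\,d\nu .
$$

Therefore $\operatorname{err}(\mu)=|\int\varphi W\,d\nu|$, where $\varphi=f_R$ to the left of $\mu$ and $\varphi=-f_L$ to the right.

By (3.2), $f_R$ is positive and increasing on $(-\infty,y_+)$, and $f_L$ is positive and decreasing on $(y_-,\infty)$. On the spectrum, $\varphi$ thus takes values in $[-f_L(\lambda_+),f_R(\lambda_-)]$. Since $\int W\,d\nu=0$, we may subtract the midpoint of this interval from $\varphi$. The first inequality now follows from $\int|W|\,d\nu\le\beta$, and the second from monotonicity. ∎

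**Remark 3.3.** It matters that the two steps are consecutive. If $\nu$ is uniform on $\{0,\pm1,\pm2\}$, $\|x\|_2=1$ and $\mu>0$ is small, then $q_2(\mu)=q_4(\mu)=1/2$, whereas $q(\mu)=3/5$.

We will repeatedly use the identity

$$
\int_0^\infty\min\{B,e^{-ds}\}\,ds=\frac Bd\log\frac eB\qquad(0<B\le1,\ d>0). \tag{3.5}
$$

### 3.2. Resolved gaps

We first treat the case in which the cell does not extend far beyond the true gap $(\lambda_-,\lambda_+)$, or at least has its anchor in that gap. Ritz values inside the gap are allowed.

**Proposition 3.4.**

(i) If $\lambda_-\le y_-+\rho|I|$ and $\lambda_+\ge y_+-\rho|I|$ for some $\rho\in[0,1)$, then

$$
\operatorname{err}(\mu)\le\frac{\beta}{(1-\rho)|I|}\,\Delta^{1-\rho}\log\frac e\Delta .
$$

In particular, we can take $\rho=0$ if the cell contains no eigenvalue.

(ii) If $\lambda_-<c<\lambda_+$, then

$$
\operatorname{err}(\mu)\le\frac\beta2\Big(\frac1{c-\lambda_-}+\frac1{\lambda_+-c}\Big)\Delta .
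$$

*Proof.* For (i), put $t=y_+-\rho|I|$. For $s\ge0$, (3.3) and $c\le y_+$ give

$$
\Phi(s)\le(\Delta e^{y_+s})^{1-\rho}(e^{y_-s})^\rho=\Delta^{1-\rho}e^{ts}.
$$

Thus $e^{-ts}\Phi(s)\le\min\{\Delta^{1-\rho},e^{-(1-\rho)|I|s}\}$. By (3.2) and (3.5),

$$
f_L(\lambda_+)\le f_L(t)\le\frac{\Delta^{1-\rho}\log(e/\Delta)}{(1-\rho)|I|}.
$$

The same bound holds for $f_R(\lambda_-)$ by symmetry, and Lemma 3.2 applies.

For (ii), inserting $\Phi(s)\le\Delta e^{cs}$ in (3.2) gives $f_R(\lambda_-)\le\Delta/(c-\lambda_-)$ and $f_L(\lambda_+)\le\Delta/(\lambda_+-c)$. ∎

When the anchor is well inside the gap, a safety factor of order $(b-a)/(\lambda_+-\lambda_-)$ therefore turns the consecutive difference into an upper bound. This order cannot be reduced.

**Example 3.1.** Let $\nu$ be proportional to $\frac13(\delta_{-1}+\delta_0+\delta_2)+R^{-4}\delta_R$. Take $m=2$ and $\mu=1$, and let $R\to\infty$. Denote the monic orthogonal polynomials by $\pi_k$.

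The moments up to order three converge to those of $\frac13(\delta_{-1}+\delta_0+\delta_2)$. Hence the zeros of $\pi_2$ tend to $\frac47\pm\frac{\sqrt{711}}{21}$, and the Gauss weight of the left zero tends to $\frac12+\frac5{2\sqrt{711}}\neq\frac23$. The integral $\int\pi_2^2\,d\nu$ has a finite positive limit, while $\int t\,\pi_2^2\,d\nu\sim R$. By the three-term recurrence, $\pi_3/R$ converges locally uniformly to a nonzero multiple of the limit of $\pi_2$.

Consequently $Rf$ converges to a nonzero multiple of the limit of $\pi_2^{-2}$. Integrating $f$ and $zf$ around the left zero, we find that $\Delta$ is of exact order $1/R$ and that $c\to\frac47$. The anchor stays well inside the gap $(0,2)$, and $\operatorname{err}(1)$ has a positive limit. Thus $\operatorname{err}(1)/\Delta$ is of order $R$.

### 3.3. A bound for arbitrary spectra

Proposition 3.4 cannot certify a gap, because its hypotheses involve the eigenvalues that we wish to exclude. We now remove these hypotheses. For $t\in[y_-,y_+]$, put

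$$
g_-(t)=2\operatorname{arsinh}\sqrt{\frac{t-y_-}{y_--a}},\qquad
g_+(t)=2\operatorname{arsinh}\sqrt{\frac{y_+-t}{b-y_+}} .
$$

These are the Green's functions, with pole at infinity, of the complements of $[a,y_-]$ and $[y_+,b]$. The next lemma shows how smallness of $f$ at one point propagates through the cell. Its constant does not depend on $m$.

**Lemma 3.5.** If $y_-<t\le t'<y_+$, then

$$
(t-y_-)f(t)\le6\big((t'-y_-)f(t')\big)^{g_-(t)/g_-(t')} .
$$

*Proof.* Both sides are invariant under increasing affine changes of variable. We may therefore assume $[a,y_-]=[-1,1]$, so that $g_-=\operatorname{arcosh}$. Put

$$
z=\tfrac12(\zeta^{-1}+\zeta),\qquad \psi=\tfrac12(\zeta^{-1}-\zeta),\qquad N=\sqrt{\frac{t+1}{t-1}} .
$$

The map $\zeta\mapsto z$ takes the punctured unit disc conformally onto $\mathbb C\setminus[-1,1]$, and it takes $e^{-u}$ to $\cosh u$. Define the rational functions

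$$
C_k(\zeta)=\frac\psi N\int_{y\le1}\frac{d\nu_k(y)}{z-y}\quad(k=m,m+1),\qquad
G(\zeta)=\frac{2\psi f(z)}{3N(1+C_m)(1+C_{m+1})} .
$$

For $y=\cos\phi$ we have

$$
\frac{\psi}{z-y}=\frac12\Big(\frac{1+\zeta e^{i\phi}}{1-\zeta e^{i\phi}}+\frac{1+\zeta e^{-i\phi}}{1-\zeta e^{-i\phi}}\Big).
$$

Hence $C_k$ is analytic with nonnegative real part in the open disc, and it is purely imaginary on the unit circle away from its poles.

We claim that $|G|\le1$ on the circle. There we have

$$
\frac{\psi f}N=\pm(C_{m+1}-C_m)+\frac{\psi f_R}N .
$$

Since $C_m$ and $C_{m+1}$ are imaginary, the product $|1+C_m||1+C_{m+1}|$ is at least $1$ and at least $|C_{m+1}-C_m|$. For $z\in[-1,1]$, $f_R(z)$ is a difference of two numbers in $[0,1/(y_+-z)]$. Therefore

$$
\frac{|\psi f_R|}N\le\frac{\sqrt{1-z^2}}{N(t-z)}\le\frac1{N\sqrt{t^2-1}}=\frac1{t+1}\le\frac12 .
$$

This proves the claim at all but finitely many points of the circle, and hence at all of them.

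By (3.1), the only zero of $G$ in the open disc is $\zeta=0$, and it has order $2m$. The poles of $G$ in the disc are simple and lie at $\zeta_j=e^{-s_j}$, where $\cosh s_j$ runs through the points of $Y$ in $[y_+,b]$. The function

$$
G(\zeta)\,\zeta^{-2m}\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}
$$

is thus analytic and nonzero in the disc. By the maximum principle its modulus is $e^{-v}$, where $v\ge0$ is harmonic. For $0<u<g_-(y_+)$ we obtain

$$
\frac{-\log|G(e^{-u})|}{u}=2m+\frac{v(e^{-u})}u-\sum_j\frac1u\log\frac{\sinh\frac{s_j+u}2}{\sinh\frac{s_j-u}2}. \tag{3.6}
$$

By Harnack's inequality, $v(e^{-u})/\tanh(u/2)$ is nonincreasing in $u$. Since $\tanh(u/2)/u$ decreases, $v(e^{-u})/u$ is nonincreasing too. Each logarithm in the sum vanishes at $u=0$ and has second derivative

$$
\tfrac14\Big(\sinh^{-2}\tfrac{s_j-u}2-\sinh^{-2}\tfrac{s_j+u}2\Big)>0,
$$

so its quotient by $u$ increases. Hence (3.6) is nonincreasing in $u$. With $u=g_-(t)$ and $u'=g_-(t')$, this gives

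$$
|G(e^{-u})|\le|G(e^{-u'})|^{u/u'} .
$$

At $\zeta=e^{-u}$ we have $\psi/N=t-1$ and $0\le C_k\le1$, so $|G|\ge(t-1)f(t)/6$. At $\zeta=e^{-u'}$ we have $\psi/N\le t'-1$ and $C_k\ge0$, so $|G|\le(t'-1)f(t')$. The lemma follows. ∎

For $\mu\in I$, define the exponents

$$
\omega_c(\mu)=\begin{cases}g_-(\mu)/g_-(c),&\mu\le c,\\ g_+(\mu)/g_+(c),&\mu\ge c,\end{cases}
\qquad
\omega(\mu)=\min\Big\{\frac{g_-(\mu)}{g_-(y_+)},\frac{g_+(\mu)}{g_+(y_-)}\Big\}. \tag{3.7}
$$

The first equals one at the anchor. The second depends only on the five points $a,y_-,\mu,y_+,b$. Since $c\in[y_-,y_+]$ and $\operatorname{arsinh}$ is concave on $[0,\infty)$,

$$
1\ge\omega_c(\mu)\ge\omega(\mu)\ge\sqrt{r(\mu)/|I|}. \tag{3.8}
$$

**Theorem 3.6.** Let $I$ be a cell with $\Delta<1/e$, and put $\Delta_*=e\Delta\log(1/\Delta)$. For every $\mu\in I$,

$$
\frac1{2|p_m(\mu)p_{m+1}(\mu)|}\le\frac{3\beta}{r(\mu)}\,\Delta_*^{\,\omega_c(\mu)} . \tag{3.9}
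$$

Consequently,

$$
\operatorname{err}(\mu)\le\frac{3\beta}{r(\mu)}\,\Delta_*^{\,\omega_c(\mu)}\le\frac{3\beta}{r(\mu)}\,\Delta_*^{\,\omega(\mu)}\le\frac{3\beta}{r(\mu)}\,\Delta_*^{\sqrt{r(\mu)/|I|}} .
$$

*Proof.* Since $\Delta_*<1$, the second statement follows from (3.9), (3.4) and (3.8). By (3.1), inequality (3.9) is equivalent to

$$
r(\mu)f(\mu)\le6\Delta_*^{\,\omega_c(\mu)}.
$$

Replacing $A$ by $-A$ preserves $\Delta$ and reflects both the cell and its anchor, so we may assume $\mu\le c$. Put $L=\log(1/\Delta)>1$ and $t'=c-(c-y_-)/L$. Then $t'\in I$.

Suppose first that $\mu\le t'$. In $f(t')=\int_{\mathbb R} e^{-t's}\Phi(s)\,ds$, use the first bound of (3.3) for $s\le L/(c-y_-)$ and the second for larger $s$. Both resulting bounds for the integrand equal $e\Delta$ at the splitting point. Hence

$$
(t'-y_-)f(t')\le(t'-y_-)\,e\Delta\Big(\frac1{c-t'}+\frac1{t'-y_-}\Big)=e\Delta L=\Delta_* .
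$$

Lemma 3.5 and $g_-(t')\le g_-(c)$ now give $(\mu-y_-)f(\mu)\le6\Delta_*^{\,\omega_c(\mu)}$.

Suppose next that $t'<\mu\le c$. Then $\vartheta=(\mu-y_-)/(c-y_-)$ lies in $(1-1/L,1]$. For $s\ge0$,

$$
\Phi(s)\le(\Delta e^{cs})^{\vartheta}(e^{y_-s})^{1-\vartheta}=\Delta^\vartheta e^{\mu s}\le e\Delta\,e^{\mu s}.
$$

For $s\le0$ we have $\Phi(s)\le\Delta e^{cs}\le\Delta e^{\mu s}$. Together with (3.3), these bounds show that $e^{-\mu s}\Phi(s)\le\min\{e\Delta,e^{-r(\mu)|s|}\}$ for all $s$. By (3.5), $r(\mu)f(\mu)\le2\Delta_*\le2\Delta_*^{\,\omega_c(\mu)}$. ∎

### 3.4. Optimality of the exponent

The proof of Lemma 3.5 suggests that the worst case has a full band of Ritz values on one side of the cell and an isolated eigenvalue on the other. We construct matrices of this kind, with further eigenvalues hidden in between. The starting vector is Gaussian, so the same construction will serve in Section 4.

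Let $g=\operatorname{arcosh}$. Fix $\xi>1$, a nonempty finite set $S\subset(1,\xi)$ with largest element $t_*$, and numbers $\alpha>0$ and $\gamma$ such that

$$
0<\gamma<1-2\alpha g(t_*). \tag{3.10}
$$

For large $n$, let $A_n$ be the diagonal $n\times n$ matrix with the following eigenvalues:

- the point $\xi$, with multiplicity $\lfloor n/2\rfloor$;
- each point of $S$, with multiplicity $\lceil n^\gamma\rceil$;
- the zeros of the Chebyshev polynomial $\mathcal T_M$, where $M=\lceil\log^2n\rceil$, sharing the remaining multiplicity as evenly as possible.

**Lemma 3.7.** Let $x\in\mathbb R^n$ be standard Gaussian. On an event of probability tending to one, $\|x\|_2^2=(1+o(1))n$ and $\nu(\{t\})=(1+o(1))n^{\gamma-1}$ for $t\in S$. On the same event, the following hold uniformly for $|k-\alpha\log n|\le\sqrt{\log n}$.

(i) The two largest eigenvalues of $T_k$ are $\xi-o(1)$ and $1+o(1)$.

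(ii) For $\mu$ between these two eigenvalues,

$$
\Big|\frac{q_k(\mu)}{\|x\|_2^2}-\big(1-\nu(\{\xi\})\big)\Big|\le n^{-2\alpha g(\xi)+o(1)} .
$$

*Proof.* There are $O(\log^2n)$ eigenspaces, each of dimension at least $n^\gamma$ for large $n$. The squared norm of the projection of $x$ on each of them is a $\chi^2$ variable. By Chebyshev's inequality and a union bound, all these variables are within a factor $1\pm1/\log n$ of their means with probability tending to one. We work on this event, which gives the first two assertions.

Write $\|p\|_\infty$ for the maximum of $|p|$ on $[-1,1]$, and recall that $|p(t)|\le e^{g(t)\deg p}\|p\|_\infty$ for $t>1$. Let $\deg p<k$. Expanding $p$ in Chebyshev polynomials and using the exactness of the $M$-point Gauss–Chebyshev rule, we get

$$
\|p\|_\infty^2\le\frac{2k}M\sum_{\mathcal T_M(z)=0}p(z)^2\le5k\int p^2\,d\nu .
$$

By (3.10), there is $\gamma'>0$ such that $5k\,e^{2kg(t_*)}\nu(S)\le n^{-\gamma'}$ for large $n$. Hence

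$$
\int_Sp^2\,d\nu\le n^{-\gamma'}\int p^2\,d\nu .
$$

The eigenvalues of $T_k$ are the stationary values of $\int tp^2\,d\nu\big/\int p^2\,d\nu$ over polynomials of degree less than $k$. The Courant–Fischer theorem, applied with the constraint $p(\xi)=0$, shows that all but the largest lie in $[-1,1+(\xi-1)n^{-\gamma'}]$. The trial polynomial $\mathcal T_{k-1}$ shows that the largest one, $y$, satisfies

$$
0\le\xi-y\le\frac{(\xi+1)\big(1+e^{2kg(t_*)}\nu(S)\big)}{\nu(\{\xi\})\,\mathcal T_{k-1}(\xi)^2}=O(e^{-2kg(\xi)}).
$$

The measure $\nu$ converges weakly to the average of $\delta_\xi$ and the arcsine law on $[-1,1]$. So does $\nu_k$, which has the same moments up to order $2k-1$. The second largest eigenvalue is therefore at least $1-o(1)$. This proves (i).

For (ii), apply the Gauss rule to $p=\mathcal T_{2k-1}$. This polynomial is $O(1)$ at all nodes other than $y$, because $k^2n^{-\gamma'}\to0$. Its $\nu$-integral over $[-1,1]\cup S$ is also $O(1)$. Thus

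$$
\nu_k(\{y\})\,p(y)=\nu(\{\xi\})\,p(\xi)+O(1).
$$

The value $p(\xi)$ is of order $e^{2kg(\xi)}$, and $p'/p=O(k)$ near $\xi$. It follows that $p(\xi)/p(y)=1+O(ke^{-2kg(\xi)})$, and therefore

$$
\nu_k(\{y\})-\nu(\{\xi\})=O(ke^{-2kg(\xi)}).
$$

Since $q_k(\mu)/\|x\|_2^2=1-\nu_k(\{y\})$, this proves (ii). ∎

In words, the approximations count the eigenvalues in $S$ as if they belonged to the band $[-1,1]$, and they stabilize at a rate set by the more distant point $\xi$.

**Theorem 3.8.** Let $a<y_-<\mu<y_+<b$ be arbitrary, let $\omega(\mu)$ be given by (3.7), and let $\omega'>\omega(\mu)$. There is a sequence of matrices, starting vectors and steps $m$ with the following properties. The spectra lie in $[a,b]$ and are bounded away from $\mu$, the cells containing $\mu$ converge to $(y_-,y_+)$, and

$$
\Delta\to0,\qquad \frac{\operatorname{err}(\mu)}{\Delta^{\omega'}}\to\infty .
$$

*Proof.* Since $\omega(\mu)<1$, we may assume $\omega'<1$. After an affine change of variable, possibly including a reflection, we have $[a,y_-]=[-1,1]$ and $\omega(\mu)=g(\mu)/g(\xi)$ with $\xi=y_+$.

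Choose $t\in(\mu,\xi)$ with $g(t)<\omega'g(\xi)$. Put $S=\{t\}$ and $\alpha=1/(2\omega'g(\xi))$. Then $2\alpha g(t)<1$, so some $\gamma$ satisfies (3.10). Take $A_n$, $m=\lfloor\alpha\log n\rfloor$ and any $x$ in the event of Lemma 3.7.

The cells converge by part (i) of that lemma, and part (ii) gives $\Delta\le n^{-1/\omega'+o(1)}$. The exact value is $q(\mu)/\|x\|_2^2=1-\nu(\{\xi\})-\nu(\{t\})$. Hence $\operatorname{err}(\mu)=(1+o(1))n^{\gamma-1}$, and $\operatorname{err}(\mu)/\Delta^{\omega'}\ge n^{\gamma-o(1)}$. ∎

If the cell becomes short compared with $y_--a$ and $b-y_+$, while $r(\mu)/|I|=\eta$ stays fixed, then $\omega(\mu)\to\sqrt\eta$. Thus $\sqrt\eta$ is the best exponent that depends on $\eta$ alone.

Lemma 3.7 holds in a window of steps whose length tends to infinity. The exponent therefore cannot be improved by taking the largest of a fixed number of consecutive differences.

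## 4. Gap detection

In this section $x$ is standard Gaussian and $A$ has at least $m+2$ distinct eigenvalues. We first turn Theorem 3.6 into a test that is valid for all cells simultaneously, and then show that its tolerance has the correct order.

### 4.1. A certified test

Fix $m$ in advance and let $\delta\in(0,1)$. We call a point $\mu$ *certified* if it lies in a cell with $\Delta<1/e$ and

$$
\frac{3\beta}{r(\mu)}\,\Delta_*^{\,\omega_c(\mu)}\le\frac{\delta^2}{16(m+2)^2\|x\|_2^2}. \tag{4.1}
$$

By (3.8), it suffices to check (4.1) with the exponent $\sqrt{r(\mu)/|I|}$. That version requires only the difference, the endpoints of the cell, $\beta$ and $\|x\|_2$.

**Proposition 4.1.** With probability at least $1-\delta$, no certified point is an eigenvalue of $A$.

*Proof.* Let $w_i=(u_i^Tx)^2$, which are independent $\chi^2$ variables with one degree of freedom. Put $K(t)=\sum_{k=0}^{m+1}p_k(t)^2$ and $\tau=\delta^2/(16(m+2)^2)$. Since $K\ge2|p_mp_{m+1}|$, inequality (3.9) shows that $\|x\|_2^2/K(\mu)\le\tau$ at every certified point.

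The extremal property of the Christoffel function [5] gives

$$
\frac{\|x\|_2^2}{K(\lambda_i)}=\min\Big\{\sum_jw_j\,p(\lambda_j)^2:\ \deg p\le m+1,\ p(\lambda_i)=1\Big\}=w_i+z_i ,
$$

where $z_i\ge0$ depends only on the $w_j$ with $j\ne i$. Moreover,

$$
\sum_i\frac{w_i}{w_i+z_i}=\int K\,d\nu=m+2 .
$$

The $i$th summand is at least $\frac12$ when $z_i\le\tau<w_i$, and $\mathbb P(w_i\le\tau)\le\sqrt\tau\le\frac12$. Taking expectations and using independence, we obtain $\sum_i\mathbb P(z_i\le\tau)\le4(m+2)$. Therefore

$$
\sum_i\mathbb P(w_i+z_i\le\tau)\le\sqrt\tau\sum_i\mathbb P(z_i\le\tau)\le4(m+2)\sqrt\tau=\delta . \qquad∎
$$

### 4.2. Choosing the tolerance

Fix $\eta\in(0,\frac12)$ and $\ell>0$. The *core* of a cell $I$ is the set $\{\mu\in I:r(\mu)\ge\eta|I|\}$. Consider the rule that reports the core of every cell for which

$$
|I|\ge\ell\,(\lambda_{\max}-\lambda_{\min})\qquad\text{and}\qquad|q_{m+1}-q_m|\le n^{-\kappa}\ \text{ on } I,
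$$

where $\kappa\ge0$. The reliability of this rule has a sharp threshold in $\kappa$.

**Theorem 4.2.**

(i) Suppose $\kappa>\eta^{-1/2}-1$. For every $\ell>0$, every sequence of symmetric $n\times n$ matrices and every deterministic choice $m=n^{o(1)}$, the probability that some reported core contains an eigenvalue tends to zero.

(ii) Suppose $\kappa<\eta^{-1/2}-1$. There are $\ell,\gamma>0$, diagonal matrices $A_n$ and steps $m=O(\log n)$ such that, with probability tending to one, some reported core contains at least $n^\gamma$ eigenvalues, counted with multiplicity.

*Proof.* For (i), choose $\kappa'>0$ with $1+2\kappa'<(1+\kappa)\sqrt\eta$, and set $\delta=n^{-\kappa'}$. With probability tending to one, $n/2\le\|x\|_2^2\le2n$. On this event every selected cell has $\Delta\le2n^{-1-\kappa}$, and $\beta/r(\mu)\le1/(2\eta\ell)$ on its core.

On every reported core, the left side of (4.1) is therefore at most $n^{-(1+\kappa)\sqrt\eta+o(1)}$. The right side is $n^{-1-2\kappa'+o(1)}$. For large $n$ all points of all reported cores are certified, and Proposition 4.1 applies.

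For (ii), choose $\eta'\in(\eta,\frac12)$ with $1+\kappa<1/\sqrt{\eta'}$, and put $t=1+\eta'(\xi-1)$. As $\xi\downarrow1$ we have $g(\xi)/g(t)\to1/\sqrt{\eta'}$. We can therefore fix $\xi$ and $\alpha$ such that

$$
2\alpha g(t)<1,\qquad 2\alpha g(\xi)>1+\kappa .
$$

Take $S=\{t\}$, $\gamma$ as in (3.10), $m=\lfloor\alpha\log n\rfloor$ and $\ell<(\xi-1)/(\xi+1)$. By Lemma 3.7, there is a cell converging to $(1,\xi)$ on which

$$
|q_{m+1}-q_m|\le n^{1-2\alpha g(\xi)+o(1)}\le n^{-\kappa}.
$$

For large $n$ its core is reported and contains $t$. ∎

For the middle half of a cell, $\eta=\frac14$, the threshold tolerance is $n^{-1}$. In formula (2.1) this doubles the leading term of the number of steps. Even as the core shrinks to the midpoint, the threshold only rises to $n^{1-\sqrt2}$.

### 4.3. The test with a fixed tolerance

The test of Section 2.3 uses a tolerance independent of $n$, together with a safety factor and three values of $k$. These precautions do not remove the obstruction.

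**Proposition 4.3.** Fix $\delta,\theta\in(0,1)$ and put $\xi_\theta=(1-\theta^2)^{-1/2}$. Let $\xi>\xi_\theta$, and let $S\subset(1,\xi_\theta)$ be finite and nonempty. Let $1<\mu_1<\mu_2<\xi$ be fixed grid points. There is $\gamma>0$ such that the test (2.1)–(2.2), applied to $A_n$, accepts $[\mu_1,\mu_2]$ with probability tending to one. Yet every point of $S$ is an eigenvalue of $A_n$ of multiplicity at least $n^\gamma$.

*Proof.* Put $\alpha=1/\log\frac{1+\theta}{1-\theta}=1/(2g(\xi_\theta))$. Then $2\alpha g(t_*)<1<2\alpha g(\xi)$, and we choose $\gamma$ as in (3.10). On the event of Lemma 3.7, formula (2.1) gives $m=\alpha\log n+O(1)$. For large $n$, the functions $q_{m-2},\dots,q_{m+1}$ are therefore constant on $[\mu_1,\mu_2]$. Their values differ by at most $n^{1-2\alpha g(\xi)+o(1)}=o(1)$.

Each $q_k$ is nondecreasing. The inner minimum in the definition of $q^{\rm U}(\mu)$ thus lies between $q_k(\mu)$ and $q_k(\mu)+2|q_{k+1}(\mu)-q_k(\mu)|$, and the analogous statement holds for $q^{\rm L}$. Hence $q^{\rm U}(\mu_2)-q^{\rm L}(\mu_1)=o(1)$.

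Finally, $q_{m-1}\neq q_m$ on $[\mu_1,\mu_2]$ by Lemma 3.1. So

$$
q^{\rm L}(\mu_2)\le\min_kq_k(\mu_2)<\max_kq_k(\mu_1)\le q^{\rm U}(\mu_1),
$$

and both conditions in (2.2) hold. ∎

If we take $\xi$ close to $\xi_\theta$, the interval $[\mu_1,\mu_2]$ close to $(1,\xi)$, and $S$ finely spaced, then the longest eigenvalue-free subinterval is an arbitrarily small fraction of the accepted interval. In that case the accepted interval is narrower than the target width $\theta$. Larger values of $\xi$ give wider accepted intervals that still contain $S$.

Proposition 4.3 does not contradict the guarantee in [1], which assumes that the error estimate is an upper bound. It also does not concern the variant of that algorithm based on the rigorous a posteriori bound.

### 4.4. Literature comparison

Some of our ingredients are classical. The fact that $\Delta\neq0$ also follows from the sign changes of the difference of two distribution functions with matching moments [7], a principle applied to stochastic Lanczos quadrature in [4]. The last bound in (3.4) is of Chebyshev–Markov–Stieltjes type [5], and we do not claim it as new. It can be evaluated directly, and it is at least as accurate as its consequence in Theorem 3.6. The representation in Lemma 3.1 comes from Schoenberg's theory [10].

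Probabilistic eigenvalue bounds based on Lanczos polynomials appear in [12], and small Gaussian weights are the basis of the analysis in [1]. The proof of Proposition 4.1 combines this idea with the leave-one-out identity for leverage scores. The apparent convergence in Lemma 3.7 is related to the misconvergence of Ritz values described in [8].

The new results are the inequalities between the error and the consecutive difference, the optimal exponent, and the resulting threshold for the tolerance. The bounds in [1, 3, 4] are expressed through other quantities and do not give such inequalities. The explanation in [1, Example 3.2] assumes that two successive errors differ substantially in size. Proposition 3.4 replaces that assumption with conditions on the cell, and Theorem 3.8 shows that it can fail even when $\mu$ lies in a gap of fixed width.

## 5. Conclusions

The consecutive difference of Lanczos approximations to a spectral projector always controls the error inside a cell. On a cell free of eigenvalues, it does so up to a logarithm and the factor $\beta/|I|$. In general it does so with the exponent $\omega(\mu)$ of (3.7), and no larger exponent is possible. The difference can therefore be used to certify gaps, provided that the ends of each cell are discarded and the tolerance decreases with the dimension at the rate given by Theorem 4.2.

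We have not determined whether the logarithm in $\Delta_*$ is needed, and we have not treated rounding errors. Our counterexamples are asymptotic in $n$, so they do not measure how often the estimate fails on matrices of moderate size.
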